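\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\best}{\mathrm{best}}
\newcommand{\up}[1]{\lceil #1\rceil_\Theta}

\begin{document}

\title{Polynomial-Time Inference of Robust Invariants\\ in the DBM and Linear Template Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give static analyses that find an invariant whenever the abstract domain contains one that tolerates a relative perturbation $\eps$ of the program constants. They are deterministic and run in time polynomial in the size of the program and in $1/\eps$.

For real-valued programs built from difference guards and assignments $x\leftarrow y+c$, we compute an inductive Difference-Bound Matrix (DBM) invariant. It is at least as precise as the best DBM invariant of the program with slightly enlarged guards, and as the best interval invariant of the program itself.

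For real-valued programs with closed polyhedral transitions, and for any linear templates, we compute an inductive invariant contained in every template invariant whose dilations by factors in $[1,1+\eps]$ are all inductive. This result extends to every monotone abstract transformer, given a bound on the bit size of the invariant sought and an oracle for inductiveness queries with one scalar parameter. In that oracle model, a factor $1/\eps$ is unavoidable.

Both analyses use the recent polynomial-time search procedure of OpenAI. Their polynomials have high degree, and we have not implemented them.
\end{abstract}

\section{Introduction}

A numerical abstract domain fixes the shape of the invariants that an analyzer can express. It does not say which of them the analyzer will find. Min\'e's PADO'01 paper \cite{mine} introduced the domain of constraints $x-y\le c$ and $\pm x\le c$, and named three sources of imprecision: joins, transfer functions and widening. With optimal joins and transfer functions, the limit of what can be proved is the \emph{best inductive invariant} of the domain. Widening may miss this invariant by an arbitrary amount.

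This leaves a basic question. Can an analysis have a polynomial cost and also a guarantee, stated in terms of the program alone, that it finds the proofs that the domain can express? We show that it can, for all proofs that survive a small perturbation of the constants. The perturbation occurs only in the guarantee: the invariants we output are exactly inductive for the original program.

\subsubsection{Previous and Related Work.}
Widening comes from Cousot and Cousot's POPL'77 paper \cite{cc}. Widening with thresholds, as used by Blanchet et al.\ \cite{astree}, moves unstable bounds to values from a fixed finite set. It misses invariants whose bounds must satisfy exact relations that the thresholds do not satisfy (see Section 6).

Best invariants are computable in polynomial time for interval constraints in which intersections are taken with constants (Su and Wagner \cite{su}, Leroux and Sutre \cite{ls}). For DBMs, and for the linear templates of Sankaranarayanan, Sipma and Manna's VMCAI'05 paper \cite{ssm}, the main exact method is the max-policy iteration of Gawlitza and Seidl \cite{gs}, recently revisited by Monniaux and Seidl \cite{ms}. Its known worst-case bounds are exponential. Min-policy iteration reaches the best invariant when the transformer is nonexpansive (Adj\'e, Gaubert and Goubault \cite{agg}). The DBM transformer is not, because closure adds two bounds. When transitions are linear arithmetic formulas, Gawlitza and Monniaux \cite{gm} proved that the existence of a template proof is $\Sigma_2^p$-complete.

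Enlarged guards were studied for timed automata by Puri \cite{puri}. Fr\"anzle \cite{franzle} and Ratschan \cite{ratschan} used robustness to obtain terminating verification procedures for hybrid systems. These works concern decidability, whereas we use robustness to get a polynomial bound.

In 2026, OpenAI \cite{openai} found a search procedure that solves mean-payoff games and max-norm contractions in polynomial time. Comin \cite{comin} and Asadi, Chatterjee, Ibsen-Jensen and Totzke \cite{acit} give further proofs and extensions. We use these preprints as black boxes. They do not apply directly to invariant inference, since abstract transformers can be expansive and discontinuous.

\subsubsection{Our Contribution.}
We prove two completeness theorems.

The first (Theorem~\ref{general}) assumes only that the transformer is monotone. Suppose that some invariant with $N$ bounds of $\beta$ bits stays inductive when multiplied by any factor in $[1,1+\eps]$. Then an inductive invariant at least as precise can be found in time polynomial in $N$, $\beta$ and $1/\eps$, using inductiveness queries with one scalar parameter. No convexity or contraction is needed, and the invariant may be tight on every transition. For real-valued programs with closed polyhedral transitions and linear templates, the oracle and the bound $\beta$ can be dispensed with (Corollary~\ref{linear}).

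The second (Theorem~\ref{dbm}) concerns DBMs and real-valued programs with difference guards and assignments. Here only the guards are perturbed, so that counters stay exact. The idea is to put the thresholds \emph{inside the closure}, on one operand of each addition, and to solve the rest exactly.

To our knowledge, these are the first polynomial-time analyses for these domains with such a guarantee. Sections 2 and 3 give the definitions and the tools. Sections 4 and 5 prove the two theorems. Section 6 gives examples and lower bounds, and Section 7 lists what remains open.

\section{Programs and Invariants}

Let $\Rb=\R\cup\{\pm\infty\}$. Vectors are ordered point-wise, $\wedge$ and $\vee$ denote minimum and maximum, and $\lambda\cdot(\pm\infty)=\pm\infty$ for $\lambda>0$. Given a finite set $\Theta\subseteq\Rb$ of \emph{thresholds} containing $\pm\infty$, we write $\up{x}$ for the least threshold that is at least $x$.

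\subsubsection{Templates.}
A program $P$ has finitely many control points, a set of initial states and a transition relation. A \emph{template} is a real-valued function of the variables, attached to one control point. We are given templates $t_1,\dots,t_N$, at least one per control point. A vector $b\in\Rb^N$ denotes the set $\gamma(b)$ of states that satisfy $t_i\le b_i$ for all templates of their control point.

Let $F_i(b)$ be the supremum of $t_i$ over the states at its control point that are initial or have a predecessor in $\gamma(b)$, with $\sup\emptyset=-\infty$. The \emph{transformer} $F$ is monotone. We call $b$ \emph{inductive} if $F(b)\le b$. By Tarski's theorem there is a least inductive vector $\best(P)$, and it is a fixpoint of $F$.

\begin{definition}
A vector $b$ is \emph{$\eps$-stable} if $\lambda b$ is inductive for all $\lambda\in[1,1+\eps]$.
\end{definition}

\subsubsection{Polyhedral Programs.}
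In a \emph{polyhedral program}, the variables are real and the templates are linear with rational coefficients. Each edge carries a rational system $A(v,v',w)\le c$, where $v$ and $v'$ are the values before and after the step and $w$ is auxiliary. Initial states are given by edges without a source. This covers affine assignments, non-strict linear guards and bounded inputs. We write $|P|$ for the binary size of $P$, templates included.

Let $P^\eps$ be the polyhedral program in which each system is replaced with
\[A(v,v',w)\le s\,c,\qquad 1/(1+\eps)\le s\le 1,\]
where $s$ is a new auxiliary variable. Since $\gamma(\lambda b)=\lambda\gamma(b)$, a vector is $\eps$-stable for $P$ if and only if it is inductive for $P^\eps$. Hence $\best(P^\eps)$ is the least $\eps$-stable vector.

The next lemma is standard, and we include its proof for completeness.

\begin{lemma}\label{size}
For a polyhedral program, the finite entries of $\best(P)$ are rational. Their size is bounded by a fixed polynomial in the size of the templates and of the largest edge.
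\end{lemma}
\begin{proof}
Let $b=\best(P)$. We vary only its finite entries. Consider an edge $e$ that can be taken from $\gamma(b)$, or a non-empty initial edge, and a template $t_i$ at its target with $b_i$ finite. The supremum of $t_i$ after $e$ is the value of a feasible and bounded linear program. A basic optimal dual solution gives a monotone affine function $A_{e,i}(y)$, with coefficients of polynomial size, that bounds this supremum for every $y$ and equals it at $y=b$.

The polyhedron $Q=\{y\mid A_{e,i}(y)\le y_i\text{ for all such }e,i\}$ contains $b$ and is closed under $\wedge$. For $y\in Q$, the vector $y\wedge b$ is inductive, because the other edges remain impossible. So $y\ge b$. Thus $b$ is the least point of $Q$, hence a vertex, and Cramer's rule bounds its size.\qed
\end{proof}

\section{Searching with Signs}

\subsubsection{Known Results.}
Let $S:\Z^N\to\{-1,1\}^N$. A pair $(h,a)\in\{-1,1\}\times\Z^N$ is \emph{consistent} with $S$ if, for all $p$ and $i$,
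\[h(a_i-p_i)=\max_j h(a_j-p_j)\ge0\quad\Longrightarrow\quad S_i(p)=h.\]
The following is due to OpenAI \cite[Theorem 2]{openai}. We use the formulation of \cite[Theorem 2.5]{acit}, restricted to integers in binary notation.

\begin{theorem}\label{search}
Given $N$, $J$ and query access to $S$, a deterministic algorithm returns, in time polynomial in $N$ and $J$, a vector $p\in\Z^N$ such that $h(a_i-p_i)\le0$ for all $i$ and all consistent pairs $(h,a)$ with $\|a\|_\infty<2^J$.
\end{theorem}

We also need a consequence for games.

\begin{theorem}\label{energy}
The least solution in $[0,+\infty]^k$ of a finite system of inequalities $w_i\ge\min(w_{j_1}+c_1,\dots,w_{j_r}+c_r)$, with rational constants, is computable in polynomial time.
\end{theorem}

Indeed, this solution lists the minimal initial credits of an energy game, and the finite ones are at most the number of vertices times the largest absolute weight \cite{brim}. Testing a credit reduces to a mean-payoff game \cite{bouyer}, which is solved in polynomial time by \cite[Theorem 11]{openai} or \cite[Theorem 1]{comin}. Binary search then gives the credits. Constant terms, finite or $+\infty$, can be expressed with an unconstrained unknown and an unknown satisfying $w\ge w+1$.

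\subsubsection{Least Solutions.}
For $z,z'\in\Z^N$, write $z\preceq_i z'$ if $z'_i\le z_i$ and $z'_j-z'_i\ge z_j-z_i$ for all $j$. Given predicates $V_1,\dots,V_N$ on $\Z^N$, a \emph{solution} is a point at which none of them holds.

\begin{lemma}\label{least}
Suppose that $0$ is a solution, that $V_i(z)$ holds whenever $z_i<-M$, and that $V_i(z)$ and $z\preceq_i z'$ imply $V_i(z')$. Then there is a least solution $\ell$. Given query access to the $V_i$, it can be found in time polynomial in $N$ and $\log M$.
\end{lemma}
\begin{proof}
For the analysis only, start with all coordinates equal to $-M-1$, and increment some $z_i$ such that $V_i(z)$ holds for as long as possible. If $z\le z'$ and $z_i=z'_i$, then $z\preceq_i z'$. So the process stays below every solution, and it stops at the least one, $\ell\in[-M,0]^N$. Every coordinate is incremented at least once. Let $r_i\in\{1,\dots,N\}$ rank the coordinates by the time of their last increment.

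Put $Q=N+1$. For $p\in\Z^N$ and an index $i$, define $z$ by
\[z_j=\lfloor p_i/Q\rfloor+\lceil(p_j-p_i)/Q\rceil,\]
and let $S_i(p)=1$ if and only if $V_i(z)$ holds.

The pair $(-1,Q\ell)$ is consistent. Indeed, if $p_i-Q\ell_i$ is maximal and nonnegative, then $z_i\ge\ell_i$ and $z_j-z_i\le\ell_j-\ell_i$ for all $j$. So $z\preceq_i\ell$, and $V_i(z)$ fails.

The pair $(1,Q\ell-r)$ is consistent too. Suppose that $Q\ell_i-r_i-p_i$ is maximal and nonnegative. Then $z_i\le\ell_i-1$ and $p_j-p_i\ge Q(\ell_j-\ell_i)+r_i-r_j$. Hence $z_j-z_i\ge\ell_j-\ell_i+1$ if $r_j<r_i$, and $z_j-z_i\ge\ell_j-\ell_i$ if $r_j>r_i$. Let $w$ be the vector just before the last increment of coordinate $i$. It has $w_i=\ell_i-1$, $w_j=\ell_j$ if $r_j<r_i$, and $w_j\le\ell_j-1$ if $r_j>r_i$. So $w\preceq_i z$, and $V_i(w)$ implies $V_i(z)$.

Theorem~\ref{search} therefore returns $p$ with $Q\ell-r\le p\le Q\ell$, and $\ell=\lceil p/Q\rceil$.\qed
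\end{proof}

\section{Stable Invariants in Any Template Domain}

In this section, $F:\Rb^N\to\Rb^N$ is any monotone map.

\subsubsection{Checks.}
A \emph{check} consists of an index $i$, two vectors $a,u$ with rational or infinite entries, and rationals $0<\lambda_0\le\lambda_1$. It asks:
\[\text{is there }\lambda\in[\lambda_0,\lambda_1]\text{ such that }F_i(\lambda a\wedge u)>\lambda a_i\,?\]
For the transformer of a program, this is the usual search for a counterexample to induction, with one more real unknown $\lambda$ that occurs linearly. Testing whether $F_i(y)>y_i$ is a special case.

\begin{theorem}\label{general}
There is a deterministic algorithm that, given $N$, $\beta\ge1$, $\eps\in(0,1]$ and an oracle for checks on a monotone map $F$, returns an inductive vector $y$ with the following property. We have $y\le b$ for every $\eps$-stable $b$ whose finite entries are fractions with numerator and denominator at most $2^\beta$ in absolute value. The running time and the number of checks are polynomial in $N$, $\beta$ and $1/\eps$.
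\end{theorem}

The algorithm guesses the leading digits of every bound from below. For a fixed guess, it treats the positive and the negative bounds separately, in logarithmic coordinates, where dilation becomes translation. It then either finds an invariant or proves that one guess is too low.

\subsubsection{Thresholds.}
Decreasing $\eps$ by a factor of at most two, we assume that $\eps=2^{-p}$. Put $\Lambda=1+\eps$ and $\kappa=1+\eps/4$, so that $\kappa^2\le\Lambda$. Call \emph{admissible} the vectors $b$ described in the theorem. The vector with all entries $+\infty$ is always admissible.

Let $\Theta$ consist of $0$, $\pm\infty$, and the numbers $\pm k2^e$ with integers $e$ and $2^{p+2}\le k<2^{p+3}$ such that $2^{-\beta}\le k2^e\le2^{\beta+1}$. It has $O(\beta/\eps)$ elements, and consecutive finite positive ones have ratio at most $\kappa$.

Call $u\in\Theta^N$ \emph{low} if $u\le\up{b\wedge\Lambda b}$ for every admissible $b$. For such $u$ and $b$,
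\begin{equation}\label{low}
u_j\le\kappa b_j\ \text{ if }b_j\ge0,\qquad u_j\le\Lambda b_j/\kappa\ \text{ if }b_j<0.
\end{equation}

\begin{lemma}\label{cell}
Let $u$ be low, $\sigma\in\{1,-1\}$ and $I=\{i\mid 0<\sigma u_i<+\infty\}$. In time polynomial in $N$, $\beta$ and $p$, using checks, we can compute $y\le u$, equal to $u$ outside $I$, such that:
\begin{enumerate}
\item for each $i\in I$, either $y_i=u_i$ or $F_i(y)\le y_i$;
\item for each admissible $b$, we have $y\le b$ if $\sigma=1$, and $y\le\Lambda b$ if $\sigma=-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in(0,+\infty)^I$, define $U(x)\in\Rb^N$ by
\[U(x)_j=u_j\wedge u_jx_j^{\sigma}\ \text{ for }j\in I,\qquad U(x)_j=u_j\ \text{ otherwise}.\]
For both signs, $U$ is monotone, and $U(x)_j=u_jx_j^\sigma$ when $x_j\le1$.

\medskip\noindent\emph{Step 1: the target.}
Fix an admissible $b$. Put $c=b$ if $\sigma=1$, and $c=\Lambda b$ if $\sigma=-1$. By (\ref{low}), for each $j\in I$ there is $x^*_j\in[1/\kappa,1]$ with $u_j(x^*_j)^\sigma=c_j\wedge u_j$. We claim that
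\begin{equation}\label{ray}
U(\mu x^*)\le\mu^\sigma c\quad\text{and}\quad F(U(\mu x^*))\le\mu^\sigma c\qquad\text{for all }\mu\in[1,\kappa].
\end{equation}
Write $\mu^\sigma c=\lambda b$. Then $\lambda\in[1,\Lambda]$, so the second inequality follows from the first by monotonicity and stability.

If $j\in I$ and $c_j\le u_j$, then $U(\mu x^*)_j\le u_j(\mu x^*_j)^\sigma=\mu^\sigma c_j$. For every other $j$, it is enough to show that $u_j\le\lambda b_j$.
\begin{itemize}
\item Let $\sigma=1$, so that $1\le\lambda\le\Lambda/\kappa$. If $b_j<0$, apply (\ref{low}). If $b_j\ge0$, then $u_j\le0$, or $j\in I$ and $u_j<b_j$, or $u_j=b_j=+\infty$. In each case $u_j\le b_j\le\lambda b_j$.
\item Let $\sigma=-1$, so that $\kappa\le\lambda\le\Lambda$. If $b_j\ge0$, apply (\ref{low}). If $b_j<0$, then $u_j<0$. So $u_j=-\infty$, or $j\in I$ and $u_j<\Lambda b_j\le\lambda b_j$.
\end{itemize}
This proves (\ref{ray}). If $I$ is empty, $y=u$ now satisfies the lemma, so we assume that it is not.

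\medskip\noindent\emph{Step 2: a logarithmic grid.}
Add an index $0$, with $x^*_0=1$ and $z_0=0$ for every vector $z$ below. All ratios $x^*_j/x^*_i$ have denominator at most $D=2^{4(\beta+p+3)}$. Put $M=2(N+1)D^{N+1}$. We shall use the following fact:
\begin{equation}\label{gap}
q\ge e^{-2(N+1)/M}\text{ and $q$ has denominator at most }D^{N+1}\ \Longrightarrow\ q\ge1.
\end{equation}
It holds because $e^{-t}>1-t$ for $t>0$.

For an integer $|k|\le M$, let $E(k)$ be a rational in $[e^{(k-2)/M},e^{(k-1)/M}]$, computed by a fixed polynomial-time approximation of the exponential. Let $\rho(k)$ be the least fraction with denominator at most $D$ that is at least $E(k)$. Continued fractions give it in polynomial time. Extend $\rho$ to $\Z$ by keeping it constant below $-M$ and above $M$. Then $\rho$ is positive and nondecreasing, and $\rho(0)=1$.

For $i\in I$ and $z\in\Z^I$, put $r_j=\rho(z_j-z_i)$ for $j\in I$. Let $V_i(z)$ hold if $z_i<-M$, or if $\rho(-z_i)>1$ and
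\[F_i(U(sr))>u_is^\sigma\quad\text{for some }s\in[1/\rho(-z_i),\,1].\]
This condition is one check: take $\lambda=s^\sigma$, $a_j=u_jr_j^\sigma$ on $I$, and $a_j=+\infty$ elsewhere. The point $0$ is a solution. Passing from $z$ to $z'$ with $z\preceq_i z'$ increases $r$ and enlarges the range of $s$, so it preserves $V_i$. By Lemma~\ref{least}, we can compute the least solution $\ell\in[-M,0]^I$. None of this depends on $b$.

\medskip\noindent\emph{Step 3: the target gives a solution.}
Let $z^*_j=\lceil M\ln x^*_j\rceil\in[-M,0]$. Then $z^*_j-z^*_i-1<M\ln(x^*_j/x^*_i)$, and so
\[\rho(z^*_j-z^*_i)\le x^*_j/x^*_i\qquad\text{for all }i,j\in I\cup\{0\}.\]
Suppose that $\rho(-z^*_i)>1$. Then $x^*_i<1$, so $c_i=u_i(x^*_i)^\sigma$. Each $s$ allowed in $V_i(z^*)$ lies in $[x^*_i,1]$. Thus $\mu=s/x^*_i$ lies in $[1,\kappa]$, and $sr\le\mu x^*$. By (\ref{ray}),
\[F_i(U(sr))\le\mu^\sigma c_i=u_is^\sigma.\]
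So $z^*$ is a solution, and $\ell\le z^*$.

\medskip\noindent\emph{Step 4: back to exact bounds.}
We now close a DBM whose weights are multiplied instead of added. In the complete graph on $I\cup\{0\}$, give the edge $i\to j$ the weight $\rho(\ell_j-\ell_i)\ge e^{(\ell_j-\ell_i-2)/M}$. A simple cycle has at most $N+1$ edges, so its product is at least $1$ by (\ref{gap}). Compute by Floyd--Warshall the least product $\Pi_i$ of a path from $i$ to $0$, and put $x_i=1/\Pi_i$. Then $x_0=1$, and
\begin{equation}\label{tri}
x_j\le\rho(\ell_j-\ell_i)\,x_i\qquad\text{for all }i,j\in I\cup\{0\}.
\end{equation}
We return $y=U(x)$.

A simple path has at most $N$ edges, so $\Pi_i\ge e^{(-\ell_i-2N)/M}$. Moreover $x^*_i\ge e^{(z^*_i-1)/M}\ge e^{(\ell_i-1)/M}$. By (\ref{gap}), $x^*_i\Pi_i\ge1$. Hence $x\le x^*$, and (\ref{ray}) with $\mu=1$ gives $y\le c$. This is item 2.

For item 1, suppose that $y_i\ne u_i$, that is, $x_i<1$. By (\ref{tri}) with $j=0$, we have $\rho(-\ell_i)>1$, and $s=x_i$ is allowed in $V_i(\ell)$. By (\ref{tri}) again, $x\le sr$. Since $V_i(\ell)$ fails, $F_i(y)\le F_i(U(sr))\le u_is^\sigma=y_i$.\qed
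\end{proof}

\subsubsection{The Algorithm.}
Start with all $u_i=-\infty$ and repeat the following steps.
\begin{enumerate}
\item Compute $y^+$ and $y^-$ by Lemma~\ref{cell}, for $\sigma=1$ and $\sigma=-1$. Put $y=y^+\wedge y^-$.
\item If $F(y)\le y$, return $y$.
\item Otherwise, choose $i$ with $F_i(y)>y_i$ and raise $u_i$ to the next threshold.
\end{enumerate}

\begin{proof}[of Theorem~\ref{general}]
We show that $u$ stays low. Let $b$ be admissible. By Lemma~\ref{cell}, $y\le b\wedge\Lambda b$. Since $b$ and $\Lambda b$ are inductive, $F(y)\le b\wedge\Lambda b$.

Suppose that $F_i(y)>y_i$. If $y_i<u_i$, then $y_i=y^\sigma_i<u_i$ for one sign $\sigma$, and item 1 of the lemma gives $F_i(y)\le F_i(y^\sigma)\le y_i$, a contradiction. So $u_i=y_i<F_i(y)\le(b\wedge\Lambda b)_i$, and raising $u_i$ keeps $u$ low.

There are therefore at most $N|\Theta|$ rounds. The output is inductive and lies below every admissible $b$.\qed
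\end{proof}

\subsubsection{Polyhedral Programs.}
For these programs the theorem becomes an ordinary polynomial-time algorithm.

\begin{corollary}\label{linear}
Let $P$ be a polyhedral program and $\eps\in(0,1]$.
\begin{enumerate}
\item In time polynomial in $|P|$ and $1/\eps$, we can compute an inductive vector $y$ for $P$ such that $\best(P)\le y\le\best(P^\eps)$.
\item If the origin satisfies the system of every edge, including the initial ones, then $\best(P)$ is computable in polynomial time.
\item If edges carry existential formulas built from non-strict linear inequalities with conjunctions and disjunctions, then item 1 holds with an NP oracle.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that $\eps=2^{-p}$. Lemma~\ref{size}, applied to $P^\eps$, gives a polynomial $\beta$ for which $\best(P^\eps)$ is admissible. A check amounts to one linear feasibility problem per edge, with one strict inequality. This proves item 1.

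In item 2 we have $c\ge0$, so $sc\le c$, and $P^\eps$ has the same transitions as $P$. Take $\eps=1$.

In item 3, view each formula as the set of edges given by its disjunctive normal form. The bound of Lemma~\ref{size} does not depend on the number of edges, and each check is an existential linear arithmetic sentence.\qed
\end{proof}

Item 3 should be compared with the $\Sigma_2^p$-completeness of the exact problem \cite{gm}. For fixed $\eps$, polynomially many calls to a satisfiability solver are enough.

\section{Difference-Bound Matrices with Exact Assignments}

Dilation perturbs every constant, including increments. This is too much for a typical use of DBMs. If a loop increments $i$ and then $j$ on two separate edges, the difference $i-j$ is unbounded in $P^\eps$. We now give a guarantee in which assignments are left untouched.

\subsubsection{Difference Programs.}
As in \cite{mine}, the variables are $v_2,\dots,v_n$, the symbol $v_1$ stands for $0$, and the entry $m_{ij}$ of a DBM bounds $v_j-v_i$. Variables are real, and arbitrary at the entry point. In a \emph{difference program}, each edge carries one of the following, with $c$ rational:
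\begin{itemize}
\item a guard $v_b-v_a\le c$, with $a\ne b$;
\item an assignment $v_a\leftarrow v_b+c$, with $a\ne1$;
\item a nondeterministic assignment $v_a\leftarrow{?}$, with $a\ne1$.
\end{itemize}
Let $K$ be the maximum of $1$ and the absolute values of the assignment constants. Let $P_\eps$ be the program in which each guard $v_b-v_a\le c$ is replaced with
\[v_b-v_a\le c+\eps(K+|c|).\]

\begin{theorem}\label{dbm}
Given a difference program $P$ and $\eps\in(0,1]$, we can compute, in time polynomial in $|P|$ and $1/\eps$, an inductive DBM invariant of $P$ that is contained in
\begin{enumerate}
\item the best inductive DBM invariant of $P_\eps$, and
\item the best inductive interval invariant of $P$.
\end{enumerate}
\end{theorem}

Min\'e argued informally that his analysis improves on interval analysis with widening. Item 2 proves, for our analysis, a comparison with every inductive interval invariant.

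Dividing all constants by $K$, we assume that $|c|\le1$ in assignments and that a guard constant $c$ is enlarged to $\tilde c=c+\eps(1+|c|)$. We also assume that $1/\eps$ is an integer. Let $N$ be the number of off-diagonal entries over all control points.

\subsubsection{Rounded Closure.}
An abstract value is either $\bot$ or a matrix over $\R\cup\{+\infty\}$ with zero diagonal. For a threshold set $\Theta$ containing $0$, define
\[x\oplus y=\min\bigl(\up{x}+y,\ x+\up{y}\bigr).\]
This operation is monotone, $x\oplus y\ge x+y$, and $x\oplus0=0\oplus x=x$.

A guard is \emph{enabled} at $m\ne\bot$ if some point of the domain of $m$ satisfies it, which is a negative-cycle test. An assignment is enabled at every $m\neq\bot$. An edge that is not enabled yields $\bot$. An enabled edge yields $m'$, where for $i\ne j$:
\[
\begin{array}{ll}
v_b-v_a\le c: & m'_{ij}=\min\bigl(m_{ij},\ c+(m_{ia}\oplus m_{bj})\bigr),\\[2pt]
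v_a\leftarrow v_b+c:\quad & m'_{ij}=m_{\pi(i)\pi(j)}+d_j-d_i,\\[2pt]
v_a\leftarrow{?}: & m'_{ij}=+\infty\text{ if }a\in\{i,j\},\text{ and }m_{ij}\text{ otherwise}.
\end{array}
\]
Here $\pi(a)=b$ and $d_a=c$, while $\pi(k)=k$ and $d_k=0$ for $k\ne a$.

These functions are monotone and sound. With $+$ in place of $\oplus$, they are the usual formulas that map a closed DBM to the closed DBM of its exact image.

The \emph{rounded system} $Y\ge G(Y)$ requires the value at the entry point to be unconstrained, and the value at the target of each edge to be at least the value that the edge yields. Its solutions are inductive invariants of $P$.

\begin{lemma}\label{solve}
The rounded system has a least solution. It is computable in time polynomial in $|P|$ and the total size of $\Theta$.
\end{lemma}
\begin{proof}
Given $W$, let $G_W$ be obtained from $G$ by keeping only the edges enabled at $W$ and replacing each $\up{Y_q}$ with the constant $\up{W_q}$. Then $G_W(W)=G(W)$, and $G_W(Y)\le G(Y)$ for $Y\ge W$.

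Let $W_0$ be unconstrained at the entry point and $\bot$ elsewhere. Let $W_{k+1}$ be the least $Y\ge W_k$ with $Y\ge G_{W_k}(Y)$. By induction, each $W_k$ lies below every solution of the rounded system. If $W_{k+1}$ and $W_k$ have the same enabled edges and the same rounded entries, then $W_{k+1}$ is a solution. These data only grow, so the number of rounds is at most one plus the number of edges plus $N|\Theta|$.

To compute $W_{k+1}$, put $B=W_k\vee G(W_k)$, which is a lower bound for it. The control points where $B$ is $\bot$ stay $\bot$, and the infinite entries of $B$ stay infinite. For the other entries, write $Y=B+w$ with $w\ge0$. Every constraint of $G_{W_k}$ then has the form of Theorem~\ref{energy}, since each term contains at most one unknown. All numbers keep a fixed common denominator. Each round multiplies their magnitude by at most a polynomial factor, so their size stays polynomial.\qed
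\end{proof}

\subsubsection{Choice of Thresholds.}
Let $X$ be the best DBM invariant of $P_\eps$. Lemma~\ref{size} gives a polynomially bounded integer $L\ge2$ such that the finite entries of $X$ have absolute value at most $2^L$. Put
\[\nu=\frac{\eps}{2N+3},\qquad\tau=\frac{\nu}{4L},\qquad\Theta=\{\pm\infty\}\cup\{k\tau2^e\mid |k|\le2/\tau,\ 0\le e\le L\},\]
where $k$ and $e$ are integers. Then $|\Theta|=O(NL^2/\eps)$, and
\begin{equation}\label{err}
\up{x}-x\le\tau(1+|x|)\qquad\text{for }|x|\le2^{L+1}.
\end{equation}

\begin{lemma}\label{bend}
The rounded system of $P$ has a solution $Z\le X$.
\end{lemma}

The rounding error of $x\oplus y$ is proportional to the smaller operand, and it may far exceed the enlargement of any guard. We absorb it by bending all the bounds with a superadditive function. A convex change of values is used for a similar purpose, in stochastic games, in \cite[Section 4]{acit}.

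\begin{proof}
Let $\alpha=1-1/L$, $\psi(a)=\nu\min(a,a^\alpha)$ for $a\ge0$, and $\varphi(x)=x-\psi(|x|)$. The function $\psi$ is concave, increasing and $\nu$-Lipschitz, with $\psi(0)=0$. So $\varphi$ is increasing, $\varphi(0)=0$, $\varphi(x)\le x$, and
\begin{equation}\label{shift}
\varphi(x+d)\ge\varphi(x)+d-\nu|d|.
\end{equation}
For $1\le a\le a'$ with $a\le2^L$, concavity gives $\psi(a+a')-\psi(a')\le\alpha\psi(a)$. Hence
\[\psi(a)+\psi(a')-\psi(a+a')\ge\psi(a)/L\ge\nu a/(2L).\]
For $a<1$ the left-hand side is nonnegative. Since $|x+y|\le|x|+|y|$, we get
\begin{equation}\label{super}
\varphi(x+y)\ge\varphi(x)+\varphi(y)+\nu\,\frac{|x|-1}{2L}\qquad\text{for }|x|\le|y|\le2^L.
\end{equation}

The matrices of $X$ are closed or $\bot$, since each entry is the supremum of its template over a subset of the invariant. So $X$ satisfies the constraints of $P_\eps$ written with $+$ in place of $\oplus$. For each edge of $P_\eps$ enabled at $X$, and each finite off-diagonal entry $X_p$ at its target, select a term of the formula that is at most $X_p$. This gives an inequality of one of the forms
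\[\text{(S)}\quad X_p\ge X_q+d\ \text{ with }|d|\le1,\qquad\qquad\text{(T)}\quad X_p\ge X_q+X_r+\tilde c.\]
Here $X_q$ and $X_r$ are finite entries, possibly diagonal zeros.

Let $Z$ have the same $\bot$ values, infinite entries and diagonals as $X$. On the remaining entries, let it be the least vector that is at least $\varphi(X)$ and satisfies the inequalities (S). The vector $X$ meets both requirements. So $Z\le X$, and the weighted graph of (S) has no positive cycle. Hence $Z_p$ is the largest value of $\varphi(X_q)$ plus the weight of a simple path from $q$ to $p$. Each inequality (S) gives $\varphi(X_q)+d\le\varphi(X_p)+\nu$, by (\ref{shift}). Therefore
\[\varphi(X_p)\le Z_p\le\min\bigl(X_p,\ \varphi(X_p)+N\nu\bigr).\]
In particular, $|Z_p|\le2|X_p|$.

Now take an inequality (T), with $a=|X_q|\le|X_r|$, as we may by symmetry. By (\ref{err}), the choice of $\tau$, and (\ref{super}),
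\begin{align*}
Z_q\oplus Z_r&\le\varphi(X_q)+\varphi(X_r)+2N\nu+\tau(1+2a)\\
&\le\varphi(X_q)+\varphi(X_r)+\nu\,\frac{a-1}{2L}+(2N+1)\nu\\
&\le\varphi(X_q+X_r)+(2N+1)\nu.
\end{align*}
On the other hand, $|\tilde c|\le2(1+|c|)$ and $\eps-2\nu=(2N+1)\nu$. So (\ref{shift}) gives
\[Z_p\ge\varphi(X_q+X_r+\tilde c)\ge\varphi(X_q+X_r)+c+(2N+1)\nu.\]
Hence $Z_p\ge c+(Z_q\oplus Z_r)$.

Thus $Z$ satisfies every selected inequality in its rounded form, with the constants of $P$. An edge of $P$ enabled at $Z$ is enabled at $X$ in $P_\eps$, because $Z\le X$. So $Z$ solves the rounded system.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{dbm}]
Return the least solution of the rounded system. Lemma~\ref{solve} bounds the cost, and Lemma~\ref{bend} gives item 1.

For item 2, write the best interval invariant as DBMs whose off-diagonal entries outside the first row and column are $+\infty$. It is enough to show that this solves the rounded system, and only the first row and column need checking. For assignments, our formulas give the exact interval bounds. An enabled guard $v_b-v_a\le c$ can tighten only two bounds of a box, to $\min(m_{1b},m_{1a}+c)$ and $\min(m_{a1},c+m_{b1})$. Our formula gives these values, because $x\oplus0=0\oplus x=x$, and it increases no other entry.\qed
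\end{proof}

\section{Examples and Limits}

\subsubsection{An Invariant without Slack.}
Start from $x=y=0$ and repeatedly execute any of
\[x\leftarrow3y,\qquad y\leftarrow x/3,\qquad y\leftarrow(y+w)/2\ \text{ with }w\in[0,1].\]
The finite inductive upper bounds on $(x,y)$ are the pairs $(3t,t)$ with $t\ge1$, a set with empty interior. Iteration without widening never terminates, and no pair of powers of two is inductive, so such thresholds do not help. Corollary~\ref{linear}.2 returns exactly $(3,1)$.

\subsubsection{The Bakery Algorithm.}
Consider the two-process algorithm analyzed in \cite{mine}, with the integer test $y_2<y_1$ written as $y_2-y_1\le-1$. Here $K=1$. For $\eps<1/3$, the following DBM invariant is inductive for $P_\eps$:
\begin{itemize}
\item $y_k=0$ when process $k$ is idle, and $y_k\ge1$ otherwise;
\item $y_1-y_2\le\eps$ when process 1 is critical and process 2 waits;
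\item $y_2-y_1\le-1+2\eps$ when process 2 is critical and process 1 waits;
\item $\bot$ when both are critical.
\end{itemize}
Indeed, the two difference constraints are the enlarged entry tests, and each holds after the other process takes a ticket. Together they would give $0\le-1+3\eps$. The enlarged tests $|y_k|\le\eps$ fail when process $k$ is not idle. So Theorem~\ref{dbm}, with $\eps=1/4$, guarantees a proof of mutual exclusion.

\subsubsection{The Factor $1/\eps$.}
In the oracle model, the dependence on $\eps$ cannot be made polylogarithmic.

\begin{proposition}
Let $\eps=2^{-p}$ and $\beta\ge2p+2$. Every deterministic algorithm with the guarantee of Theorem~\ref{general} needs $\Omega(\beta/\eps)$ checks in the worst case, even for $N=1$.
\end{proposition}
\begin{proof}
Let $b_1=2^{p+1}$ and $b_{k+1}=\lfloor(1+\eps)b_k\rfloor+2\le(1+2\eps)b_k$. There are $\Omega(\beta/\eps)$ indices with $b_k\le2^\beta$, and the intervals $J_k=[b_k-1,(1+\eps)b_k]$ are disjoint. Let $F^0(y)=\max(0,y+1)$. Let $F^k$ equal $b_k$ on $J_k$ and $F^0$ elsewhere. It is monotone, and its least inductive bound $b_k$ is $\eps$-stable. So the output on $F^k$ must be $b_k$.

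Answer all checks according to $F^0$. A negative answer is correct for every $F^k$, since $F^k\le F^0$. A positive answer has a witness $\lambda a\wedge u$, which lies in at most one $J_k$. So each check excludes at most one index $k$.\qed
\end{proof}

\subsubsection{The Need for a Game Solver.}
Corollary~\ref{linear} contains the solution of simple stochastic games \cite{condon}, even for $\eps=1$. Take one control point, and one variable and template $x_v$ per vertex, all initially $0$. Each edge imposes upper bounds on one $x'_v$ and leaves the other variables unchanged:
\begin{itemize}
\item a Max vertex has an edge $x'_v\le x_w$ for each successor $w$;
\item a Min vertex has one edge carrying all these inequalities;
\item a random vertex bounds $x'_v$ by the average over its successors;
\item the winning sink has the edge $x'_v\le1$.
\end{itemize}
All these systems contain the origin. The best invariant is the least nonnegative solution of the game equations, which is the value vector. So a tool of the strength of Theorem~\ref{search} is needed.

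\section{Extensions and Future Work}

\subsubsection{Precision.}
We claim nothing for $\eps=0$. A proof that needs a constant $c$ to be exact to one unit may require $\eps$ of order $1/|c|$, and our time bound is then polynomial in $|c|$, not in its length. Theorem~\ref{dbm} and Corollary~\ref{linear} are sound for integer programs, but their precision guarantees refer to the real semantics.

\subsubsection{Other Domains.}
Corollary~\ref{linear} covers octagons. We do not know whether the guarantee of Theorem~\ref{dbm}, with exact assignments, extends to them. Their closure divides by two, and the proof of Lemma~\ref{bend} does not handle this operation.

\subsubsection{Cost.}
The known bounds for Theorem~\ref{search} have very high degree. However, the rounded system can be solved with any energy game solver, and its precision does not depend on that choice. This makes it the natural candidate for an implementation. It is also open whether Theorem~\ref{general} holds, with polynomial time, for an oracle that only tests $F_i(y)>y_i$.

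\section{Conclusion}

For real-valued difference programs with DBMs, and for polyhedral programs with linear templates, the loss due to widening can be replaced with a controlled one. In time polynomial in the program size and in $1/\eps$, we obtain an exact invariant of the program that is at least as precise as the best invariant of its $\eps$-perturbation. For dilations, the same principle holds for every monotone transformer, given a bit bound and parametric inductiveness checks.

\begin{thebibliography}{99}
\bibitem{agg} A. Adj\'e, S. Gaubert, E. Goubault. Computing the smallest fixed point of order-preserving nonexpansive mappings arising in positive stochastic games and static analysis of programs. \emph{J. Math. Anal. Appl.} 410, 2014.
\bibitem{acit} A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
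\bibitem{astree} B. Blanchet et al. A static analyzer for large safety-critical software. \emph{PLDI}, 2003.
\bibitem{bouyer} P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, J. Srba. Infinite runs in weighted timed automata with energy constraints. \emph{FORMATS}, 2008.
\bibitem{brim} L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, J.-F. Raskin. Faster algorithms for mean-payoff games. \emph{Formal Methods in System Design} 38, 2011.
\bibitem{comin} C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
\bibitem{condon} A. Condon. The complexity of stochastic games. \emph{Information and Computation} 96, 1992.
\bibitem{cc} P. Cousot, R. Cousot. Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints. \emph{POPL}, 1977.
\bibitem{franzle} M. Fr\"anzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. \emph{CSL}, 1999.
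\bibitem{gm} T. M. Gawlitza, D. Monniaux. Invariant generation through strategy iteration in succinctly represented control flow graphs. \emph{Logical Methods in Computer Science} 8(3), 2012.
\bibitem{gs} T. Gawlitza, H. Seidl. Precise relational invariants through strategy iteration. \emph{CSL}, 2007.
\bibitem{ls} J. Leroux, G. Sutre. Accelerated data-flow analysis. \emph{SAS}, 2007.
\bibitem{mine} A. Min\'e. A new numerical abstract domain based on difference-bound matrices. \emph{PADO II}, 2001. arXiv:cs/0703073.
\bibitem{ms} D. Monniaux, H. Seidl. Max-policy iteration, revisited. arXiv:2606.10717, 2026.
\bibitem{openai} OpenAI. Strongly polynomial linear programming. Preprint, 2026. Theorem numbers as cited in \cite{acit}.
\bibitem{puri} A. Puri. Dynamical properties of timed automata. \emph{Discrete Event Dynamic Systems} 10, 2000.
\bibitem{ratschan} S. Ratschan. Safety verification of non-linear hybrid systems is quasi-decidable. \emph{Formal Methods in System Design} 44, 2014.
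\bibitem{ssm} S. Sankaranarayanan, H. Sipma, Z. Manna. Scalable analysis of linear systems using mathematical programming. \emph{VMCAI}, 2005.
\bibitem{su} Z. Su, D. Wagner. A class of polynomially solvable range constraints for interval analysis without widenings and narrowings. \emph{TACAS}, 2004.
\end{thebibliography}

\end{document}
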